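# A phase transition for softmin thermal measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The softmin thermal measurement of Hamiltonians $H_1,\dots,H_r$ has measurement operators $e^{-\beta H_x-A}$, where $A$ is fixed by completeness. Liu and Wilde proposed it as the counterpart, for measurements, of a thermal state. We ask whether it is stable: do nearby Hamiltonians of norm at most one give nearby measurements, whatever the dimension $d$? The answer is yes for two outcomes, and for any number of outcomes when $\beta<\ln 2-\frac12$. For three or more outcomes, we prove that stability is lost below a constant temperature. A perturbation of norm $d^{-\gamma}$ can then change an outcome probability by a constant, and the optimal exponent $\gamma$ tends to $\frac12$ as $\beta\to\infty$. The cause is that, in infinite dimensions, one tuple of bounded Hamiltonians can have a continuum of thermal measurements. The transition is also computational. At high temperature, $O(\ln(1/\varepsilon))$ queries to the Hamiltonians suffice to implement the measurement with error $\varepsilon$. At low constant temperature, three outcomes require $\Omega(d^{\gamma})$ queries, and predicting a sixteen-outcome measurement is PSPACE-complete.

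## I. Introduction

### A. Background

The softmin rule turns $r$ energies into a probability distribution and is the standard last step of a multiclass classifier. Liu and Wilde [1] recently derived a quantum version of it from the minimum change principle of [2]. Given Hermitian $d\times d$ matrices $H_1,\dots,H_r$ and an inverse temperature $\beta>0$, the softmin thermal measurement is

$$M^\beta_x(H):=e^{-\beta H_x-A},\qquad \sum_{x=1}^r e^{-\beta H_x-A}=I. \tag{1}$$

The second equation has a unique Hermitian solution $A$, which we call the normalizer.

For $r=2$, Eq. (1) is the Fermi–Dirac thermal measurement [3] (see also [4]), for which quantum algorithms are known [3, 5]. For $r\ge3$, the normalizer is defined only implicitly, and implementing the measurement was left open in [1, Section VII].

A more basic question comes first: does approximate knowledge of the Hamiltonians determine the measurement? There are good reasons to expect so. For bounded Hamiltonians at a fixed temperature, thermal states, Fermi–Dirac thermal measurements, and pretty good measurements of thermal ensembles are all Lipschitz in the Hamiltonians, with constants independent of the dimension. Uniform-norm stability also holds for the dual potentials of classical entropic optimal transport with bounded costs [6]. Moreover, the normalizer minimizes a convex function whose Hessian at the optimum has a condition number independent of $d$ (Appendix A).

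### B. Summary of contributions

Our main finding (Theorem 1) is that this expectation is correct at high temperature and false at low temperature, as soon as there are three outcomes. For every $\gamma<\frac12$, there is a constant $\beta$ at which Hamiltonians differing by $d^{-\gamma}$ can have measurements differing by a constant. For a system of $n$ qubits, such a perturbation is exponentially small in $n$. Both the number three and the exponent $\frac12$ are optimal. The transition can occur at moderate temperatures: with 64 outcomes, it takes place between $\beta=0.19$ and $\beta=3$.

As in statistical mechanics, the instability reflects coexisting phases of an infinite system. We prove that the normalizer is unique among Hilbert–Schmidt perturbations, but need not be unique among Schatten $p$-class perturbations for any $p>2$ (Theorem 2). One consequence is that an exponentially small relative change in the reference state of the minimum change principle can move the optimal measurement a constant distance from the pretty good measurement (Corollary 3).

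We then address the implementation problem of [1]. At high temperature, we give an algorithm whose query cost is independent of $d$ and $r$. At low temperature, we prove a lower bound polynomial in $d$ (Theorem 4) and PSPACE-completeness (Theorem 5).

We are not aware of earlier work on the operator-norm stability of (1) for $r\geq 3$, but several ingredients have precedents. The closest is due to Magajna [7], who showed that a Lüders operator $Y\mapsto\sum_iR_iYR_i$, with $R_i\ge0$, can have any complex eigenvalue on bounded operators, although it is positive on Hilbert–Schmidt operators (see also [8]). The first step of our construction is a right-invertible version of this phenomenon for each $p>2$. The remaining steps transplant it into the Hessian of a three-outcome measurement and pass to the nonlinear, finite-dimensional problem.

Our explicit examples use the classical fact that $\ell^p$ spectra on trees depend on $p$ [9]. They are consistent with results on exponential decay of sensitivity in optimization [10, 11], because the volume of a tree can outgrow that decay. Finally, the encoding of Boolean gates as packing constraints follows an idea of Trevisan and Xhafa [12]. Here it has to work with bounded coefficients and at constant temperature.

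### C. Paper organization

Section II states our results on stability, and Section III those on complexity. Section IV discusses limitations and open questions. All proofs are in Appendices A–E.

## II. Stability of softmin thermal measurements

### A. Setting

We use the following result from [1, Theorem 1]. Let $\sigma_1,\dots,\sigma_r$ be positive definite matrices whose traces sum to one, and let $\tau$ be a positive definite state. Then $\sum_xe^{\ln\sigma_x-A}=\tau$ has a unique Hermitian solution $A$, and the minimum change measurement with reference state $\tau$ is

$$M^\star_x=\tau^{-1/2}e^{\ln\sigma_x-A}\tau^{-1/2}. \tag{2}$$

The choice $\tau=\sum_x\sigma_x$ gives the pretty good measurement. The choice $\tau=I/d$, $\sigma_x\propto e^{-\beta H_x}$ gives (1).

We write $\|\cdot\|$ for the operator norm, and $\|H\|:=\max_x\|H_x\|$ for a tuple. We write $\mathcal S_p$ for the real Banach space of Hermitian operators with finite Schatten norm $\|\cdot\|_p$. An operator is *strictly positive* if it dominates a positive multiple of $I$. A positive operator-valued measure (POVM) is strictly positive if all its elements are.

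For an operator $N\ge0$ and a POVM $M$, define

$$J_N(X):=\int_0^1N^sXN^{1-s}\,ds,\qquad \Phi_M:=\sum_xJ_{M_x}. \tag{3}$$

The map $J_N$ has norm at most $\|N\|$ with respect to every Schatten norm. For strictly positive $N$, it is the derivative of $X\mapsto e^{\ln N+X}$ at zero. Thus $\Phi_M$ is the Hessian of the dual objective of [1]. If $N=\sum_in_iQ_i$ is a finite spectral decomposition, then

$$J_N(X)=\sum_{i,j}L(n_i,n_j)\,Q_iXQ_j,\qquad L(a,b):=\frac{a-b}{\ln a-\ln b},\quad L(a,a):=a. \tag{4}$$

### B. The phase transition

Call $\gamma>0$ *attainable* for $(r,\beta)$ if there is $\delta>0$ such that, for all sufficiently large $d$, there are $r$-tuples $H,H'$ of Hermitian $d\times d$ matrices satisfying

$$\|H\|,\|H'\|\le1,\qquad \|H-H'\|\le d^{-\gamma},\qquad \|M^\beta(H)-M^\beta(H')\|\ge\delta. \tag{5}$$

The *instability exponent* $\gamma_r(\beta)$ is the supremum of the attainable $\gamma$, and is zero if there are none. Rescaling the Hamiltonians shows that it is nondecreasing in $\beta$. Set

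$$\beta_0:=\ln2-\tfrac12\approx0.193.$$

**Theorem 1.** *The following statements hold.*

*(a) If $r=2$ or $\beta<\beta_0$, then $M^\beta$ is Lipschitz on $\{\|H\|\le1\}$, with a constant depending only on $\beta$. In particular, $\gamma_r(\beta)=0$.*

*(b) For all $r$ and $\beta$, we have $\gamma_r(\beta)<\frac12$.*

*(c) For every $r\ge3$, we have $\lim_{\beta\to\infty}\gamma_r(\beta)=\frac12$.*

*(d) We have $\gamma_9(\beta)>0$ for $\beta>11$, and $\gamma_{64}(\beta)>0$ for $\beta>3$.*

*Proof.* See Appendix A for (a) and (b), and Appendix C for (c) and (d). ∎

For each $r\ge3$, the critical value $\inf\{\beta:\gamma_r(\beta)>0\}$ is therefore positive and finite. The case $r=2$ of (a) is standard and is included for comparison.

### C. Coexistence in infinite dimensions

Every strictly positive POVM $M$ solves (1) with $H_x=-\beta^{-1}\ln M_x$ and $A=0$. Other thermal measurements for the same Hamiltonians correspond to nonzero Hermitian solutions of

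$$\sum_xe^{\ln M_x+X}=I. \tag{6}$$

**Theorem 2.** *Let $r\ge3$ and $2<p<\infty$. There is a strictly positive $r$-outcome POVM on a separable Hilbert space for which (6) has a continuum of solutions $X\in\mathcal S_p$. If instead $r=2$ or $p=2$, then $X=0$ is the only solution in $\mathcal S_p$, for every strictly positive POVM.*

*Proof.* See Appendix B. ∎

Theorem 1(c) follows by compressing two coexisting measurements to a suitable $d$-dimensional subspace. The compressed measurements remain far apart, while their Hamiltonians differ by a boundary term of size roughly $d^{-1/p}$.

### D. Dependence on the reference state

In the commuting case, the measurement (2) is Bayes' rule and does not depend on $\tau$ [1, 2]. Liu and Wilde suggested examining its response to small changes of $\tau$ in general. That response can be large even for well-conditioned ensembles.

**Corollary 3.** *Let $r\ge3$ and $0<\gamma<\frac12$. There are $\mu,\delta>0$ such that, for all sufficiently large $d$, there exist substates $\sigma_x\ge\mu I/d$ with $\sum_x\sigma_x=I/d$, and a state $\tau$ with $\|d\tau-I\|\le d^{-\gamma}$, for which (2) is at distance at least $\delta$ from the pretty good measurement.*

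*Proof.* See Appendix C. ∎

## III. Complexity of softmin thermal measurements

### A. Query complexity

A unitary $U_x$ block-encodes $H_x$ if $(\langle0|\otimes I)U_x(|0\rangle\otimes I)=H_x$. A query is a controlled use of $U=\sum_x|x\rangle\langle x|\otimes U_x$ or of $U^\dagger$. An algorithm *implements $M^\beta$ with error $\varepsilon$* if, for every such $U$ and every input state $\rho$, its output distribution is within total variation distance $\varepsilon$ of $(\operatorname{Tr}[M^\beta_x(H)\rho])_x$.

**Theorem 4.** *(a) For fixed $\beta<\beta_0$, one can implement $M^\beta$ with error $\varepsilon$ using $O(\ln(1/\varepsilon))$ queries, uniformly in $d$ and $r$.*

*(b) Let $r\ge3$ and $0<\gamma<\frac12$. There are $\beta_1,\varepsilon>0$ such that, for every $\beta\ge\beta_1$, implementing $M^\beta$ with error $\varepsilon$ requires $\Omega(d^\gamma)$ queries.*

*Proof.* See Appendix D. ∎

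### B. Computational complexity

The difficulty persists when the block-encodings are given explicitly. Fix $r$ and a rational $\beta>0$, and define the promise problem $\mathrm{Softmin}(r,\beta)$ as follows. The input consists of circuits $U_1,\dots,U_r$ over a fixed finite universal gate set with algebraic entries, and $H_x$ is the Hermitian part of the block encoded by $U_x$. The task is to decide whether $\langle0|M_1^\beta(H)|0\rangle$ is at least $\frac23$ or at most $\frac13$.

**Theorem 5.** *The problem $\mathrm{Softmin}(r,\beta)$ is always in PSPACE, and it is in promise-BQP if $\beta<\beta_0$. For every $r\ge16$, there is a constant $\beta_2$ such that it is PSPACE-complete for all rational $\beta\ge\beta_2$.*

*Proof.* See Appendix E. ∎

Thus a single softmin thermal measurement of a basis state, at constant temperature, can decide a quantified Boolean formula. No polynomial-time algorithm implements these measurements in general unless $\mathrm{BQP}=\mathrm{PSPACE}$.

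## IV. Conclusion

With three or more outcomes, softmin thermal measurements undergo a phase transition even when their Hamiltonians have bounded norm. At high temperature, they are stable and can be implemented efficiently. At low temperature, they can respond to exponentially small perturbations and, with sixteen outcomes, encode arbitrary polynomial-space computations.

Our negative results concern worst-case Hamiltonians and input states. By (A3) below and Hölder's inequality, outcome probabilities remain stable at every temperature for inputs bounded by a constant multiple of $I/d$. Also, our three-outcome construction takes several limits in succession, and we have not estimated the constants $\beta_1$ and $\delta$ that it produces.

It remains open to determine the critical temperature for each $r$ and to decide whether PSPACE-hardness already holds for three outcomes. Since all our examples involve exponential volume growth, it would also be interesting to know whether stability holds at every temperature for bounded hopping Hamiltonians on a Euclidean lattice.

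## Appendix A: Proof of Theorem 1(a) and (b)

### 1. Two outcomes

By [1, Corollary 5],

$$M_1^\beta(H)=\tfrac12\big(I-\tanh(\beta(H_1-H_2)/2)\big).$$

The derivative of $\tanh$ is the Fourier transform of a probability density. Together with $\|e^{itB}-e^{itB'}\|\le|t|\,\|B-B'\|$, this shows that $\tanh$ is 1-Lipschitz on Hermitian operators. Hence $M^\beta$ is $\frac\beta2$-Lipschitz.

### 2. High temperature

Let $\phi(z):=e^z-1-z$, and consider the system

$$B_x=\beta\Big(\frac1r\sum_yH_y-H_x\Big)-\frac1r\sum_y\phi(B_y). \tag{A1}$$

For a Hermitian solution, $B_x+\beta H_x$ is independent of $x$, and averaging (A1) over $x$ gives $\frac1r\sum_xe^{B_x}=I$. By uniqueness of the normalizer, $M_x^\beta(H)=e^{B_x}/r$.

Since $\phi$ starts at second order, (A1) has a unique formal solution $B_x=\sum_{n\ge1}\beta^nB_{x,n}$. Each $B_{x,n}$ is a Hermitian homogeneous polynomial of degree $n$ in the noncommuting variables $H_y$. The $\ell^1$ norm of coefficients is submultiplicative. By induction, that norm of $B_{x,n}$ is at most $u_n$, where $u(\beta)=\sum_{n\geq 1}u_n\beta^n$ is the formal solution of $u=2\beta+\phi(u)$.

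The iterates of $u\mapsto2\beta+\phi(u)$, started from zero, have nonnegative coefficients and converge to $u$ coefficientwise. At $\beta=\beta_0$ they never exceed $\ln2$, because $2\beta_0+\phi(\ln2)=\ln2$. Thus $u(\beta_0)\le\ln2$, and the series for $B_x$ converges absolutely when $\beta\le\beta_0$ and $\|H\|\le1$. For $\theta\in\{\frac12,1\}$, we obtain

$$\big(rM^\beta_x(H)\big)^\theta=\sum_wc^{(\theta)}_{x,w}\,\beta^{|w|}H_w,\qquad \sum_w|c^{(\theta)}_{x,w}|\,\beta_0^{|w|}\le2^\theta. \tag{A2}$$

Here $w$ ranges over words in the outcomes, and $H_w$ is the corresponding product. Since $\|H_w-H'_w\|\le|w|\,\|H-H'\|$, the Lipschitz constant of $M^\beta$ is at most $\frac2r\sup_nn(\beta/\beta_0)^n$. This proves (a).

### 3. Arbitrary temperature

**Lemma 6.** *For all $r$ and $\beta$, there are constants $\mu\in(0,1)$, $p>2$, and $C$, independent of $d$, such that $M^\beta_x(H)\ge\mu I$ and*

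$$\|M_x^\beta(H)-M_x^\beta(H')\|_p\le C\max_y\|H_y-H'_y\|_p\le Cd^{1/p}\|H-H'\| \tag{A3}$$

*whenever $\|H\|,\|H'\|\le1$.*

*Proof.* Write $M=M^\beta(H)$. Since $M_x\le I$, we have $\beta H_x+A\ge0$. Let $a$ be the largest eigenvalue of $A$, with unit eigenvector $v$. Then $\|(\beta H_x+A-a)v\|\le\beta$. If $a>0$, Chebyshev's inequality shows that the spectral measure of $\beta H_x+A$ in the state $v$ gives mass at most $4\beta^2/a^2$ to $[0,a/2]$. Therefore

$$1=\sum_x\langle v,M_xv\rangle\le r\big(e^{-a/2}+4\beta^2/a^2\big).$$

This bounds $a$ from above in terms of $r$ and $\beta$. As $M_x\ge e^{-\beta-a}I$, the first claim follows.

Regard $\Phi_M$ as a map on complex matrices. By (4), $\mathrm{id}-\Phi_M/r$ has norm at most $1-\mu$ with respect to $\|\cdot\|_2$. It has norm at most 2 with respect to $\|\cdot\|$. By Riesz–Thorin interpolation for Schatten classes, its norm with respect to $\|\cdot\|_p$ is at most $(1-\mu)^{2/p}2^{1-2/p}$. Fix $p>2$ for which this is less than one. Then $\Phi_M^{-1}$ is bounded in that norm, uniformly in $d$ and $H$.

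Along the segment from $H$ to $H'$, the implicit function theorem applied to (1) gives

$$\dot A=-\beta\,\Phi_M^{-1}\Big(\sum_yJ_{M_y}(\dot H_y)\Big),\qquad \dot M_x=-J_{M_x}(\beta\dot H_x+\dot A).$$

Integration yields (A3). ∎

Since $\|\cdot\|\le\|\cdot\|_p$, Lemma 6 implies $\gamma_r(\beta)\le1/p<\frac12$, which is (b).

## Appendix B: Proof of Theorem 2

### 1. Uniqueness

Suppose that $X$ solves (6). If $r=2$, then $M'_1:=e^{\ln M_1+X}$ satisfies $\ln M_1'-\ln(I-M_1')=\ln M_1-\ln(I-M_1)$. The function $z\mapsto\ln z-\ln(1-z)$ is injective, so $M_1'=M_1$ and $X=0$.

If $X\in\mathcal S_2$, then

$$0=\sum_x\operatorname{Tr}\big[X(e^{\ln M_x+X}-M_x)\big]=\sum_x\int_0^1\operatorname{Tr}\big[XJ_{\exp(\ln M_x+tX)}(X)\big]\,dt.$$

The integrands are positive unless $X=0$.

### 2. Underdetermined operators

Call a bounded operator on a real Banach space *underdetermined* if it has a bounded right inverse and a nonzero kernel. This property is unaffected by composition with isomorphisms, and by adding or removing an invertible direct summand. We need three further elementary facts.

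**Lemma 7.** *Let $\mathcal E=\mathcal E_0\oplus\mathcal E_1$ be a direct sum of Banach spaces.*

*(i) The underdetermined operators form an open set.*

*(ii) Suppose that, as $t\downarrow0$,*

$$F(t)=\begin{pmatrix}F_0+O(t)&O(t)\\O(t)&tF_1+O(t^2)\end{pmatrix},$$

*where one of $F_0,F_1$ is underdetermined and the other is invertible. Then $F(t)$ is underdetermined for all small $t>0$.*

*(iii) If $F$ is invertible and the block $(F^{-1})_{00}$ is underdetermined, then so is $F_{11}$.*

*Proof.* (i) Let $F$ be underdetermined with right inverse $R$. For $F'$ near $F$, the operator $F'R$ is invertible, so $F'$ has a bounded right inverse. If $F'$ were injective, it would be invertible. Then $R$, and hence $F$, would be invertible too, a contradiction.

(ii) After multiplication on both sides by $\mathrm{id}\oplus t^{-1/2}\mathrm{id}$, the operator $F(t)$ converges to $F_0\oplus F_1$. Apply (i).

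(iii) We have

$$F\begin{pmatrix}(F^{-1})_{00}&0\\(F^{-1})_{10}&\mathrm{id}\end{pmatrix}=\begin{pmatrix}\mathrm{id}&F_{01}\\0&F_{11}\end{pmatrix}.$$

Up to invertible triangular factors, the two block matrices are $(F^{-1})_{00}\oplus\mathrm{id}$ and $\mathrm{id}\oplus F_{11}$. ∎

**Lemma 8.** *Let $M$ be a strictly positive POVM. The map $\Psi(X):=\sum_xe^{\ln M_x+X}-I$ sends $\mathcal S_p$ into itself. If it preserves a closed subspace $\mathcal E\subseteq\mathcal S_p$ on which $\Phi_M$ is underdetermined, then (6) has a continuum of solutions in $\mathcal E$.*

*Proof.* The $n$th term of the Dyson series for $e^{\ln M_x+X}-M_x$ comes from an $n$-linear map of norm at most $1/n!$ on the Schatten class. Hence $\Psi$ is analytic on $\mathcal S_p$, with $\Psi(0)=0$ and derivative $\Phi_M$ at zero.

Let $R$ be a right inverse of $\Phi_M$ on $\mathcal E$, and let $0\ne X_0\in\mathcal E$ lie in its kernel. The map $(t,Y)\mapsto\Psi(tX_0+RY)$ has partial derivatives $0$ and $\mathrm{id}$ at the origin. The implicit function theorem gives a curve of solutions $X(t)=tX_0+O(t^2)$. ∎

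### 3. A three-outcome construction

By Lemma 8, the following proposition completes the proof of Theorem 2.

**Proposition 9.** *For $r\ge3$ and $2<p<\infty$, there is a strictly positive $r$-outcome POVM $M$ on a separable Hilbert space such that $\Phi_M$ is underdetermined on $\mathcal S_p$.*

*Proof.* We build four underdetermined maps in succession. The parameters of each step are fixed before the next step begins.

**Step 1: A Lüders operator.** Let $s_1,s_2$ be isometries of $\ell^2$ with orthogonal ranges. On $\mathcal S_p(\ell^2)$, define

$$\vartheta(Z):=2^{-1/2}\sum_js_jZs_j^\dagger,\qquad \vartheta'(Z):=2^{-1/2}\sum_js_j^\dagger Zs_j.$$

We have $\vartheta'\vartheta=\mathrm{id}$, and $\vartheta'$ annihilates $s_1Zs_1^\dagger-s_2Zs_2^\dagger$. So $\vartheta'$ is underdetermined. Also, $\vartheta$ has norm $2^{1/p-1/2}<1$, which is the only place where $p>2$ is used. It follows that

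$$(\mathrm{id}-\vartheta')(\mathrm{id}-\vartheta)=-\vartheta'(\mathrm{id}-\vartheta)^2 \tag{B1}$$

is underdetermined.

Let $G:=\operatorname{diag}(1,-2^{-1/2},-2^{-1/2})$. Consider the vectors $\xi=(1,2^{1/4}u)\in\mathbb C^3$, where $u\in\mathbb C^2$ is a unit vector. Comparing $u$ with $-u$ shows that a Hermitian matrix $B$ satisfies $\langle\xi|B|\xi\rangle=0$ for all such $\xi$ exactly when $B\in\mathbb RG$. We can therefore choose $\xi_1,\dots,\xi_8$ such that the matrices $|\xi_i\rangle\langle\xi_i|$ form a basis of $G^\perp$, the orthogonal complement of $G$ among Hermitian matrices.

On $\mathcal W:=\mathbb C^3\otimes\ell^2$, put $R_i:=|\xi_i\rangle\langle\xi_i|\otimes I$ for $i\le8$. Put $R_9:=t^{1/2}W^\dagger W$, where $W:=(I,s_1,s_2)\colon\mathcal W\to\ell^2$. Decompose

$$\mathcal S_p(\mathcal W)=(G^\perp\otimes\mathcal S_p)\oplus(G\otimes\mathcal S_p).$$

The map $Y\mapsto\sum_{i\le8}R_iYR_i$ is invertible on the first summand and vanishes on the second. The projection onto the second summand is $Y\mapsto\frac12G\otimes\operatorname{Tr}_{\mathbb C^3}[(G\otimes I)Y]$. Moreover,

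$$W(G\otimes Z)W^\dagger=(\mathrm{id}-\vartheta)Z,\qquad \operatorname{Tr}_{\mathbb C^3}[(G\otimes I)W^\dagger ZW]=(\mathrm{id}-\vartheta')Z.$$

Thus the second diagonal block of $Y\mapsto R_9YR_9$ is $t/2$ times (B1). By Lemma 7(ii),

$$Y\mapsto\sum_{i=1}^9R_iYR_i \tag{B2}$$

is underdetermined for small $t>0$. By Lemma 7(i), we may add a small multiple of $I$ to each $R_i$, making all of them strictly positive.

**Step 2: Separation of scales.** We now encode all nine coefficients in the position of one subspace relative to one positive operator. Let $\mathcal V:=\mathcal W^{\oplus9}$ and $N:=\bigoplus_in_iI$, where $n_i:=\lambda^i$. Define $T\colon\mathcal W\to\mathcal V$ by $Tw:=(n_i^{1/4}R_i^{1/2}w)_i$. By (4), $J_N$ is invertible on $\mathcal S_p(\mathcal V)$, and

$$T^\dagger J_N^{-1}(TYT^\dagger)T=\sum_{i,j}\frac{\sqrt{n_in_j}}{L(n_i,n_j)}R_iYR_j.$$

As $\lambda\to\infty$, the coefficients tend to $\delta_{ij}$. This map therefore converges to (B2), and it is underdetermined for large $\lambda$.

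The operator $T$ is an isomorphism onto a closed subspace $\mathcal V_0$. Hence the compression of $J_N^{-1}$ to $\mathcal S_p(\mathcal V_0)$ is underdetermined. Write $\mathcal V=\mathcal V_0\oplus\mathcal V_1$ orthogonally. By Lemma 7(iii), the compression $\Theta$ of $J_N$ to

$$\{X\in\mathcal S_p(\mathcal V):X_{00}=0\} \tag{B3}$$

is underdetermined.

**Step 3: A reflection.** Let $\mathcal H:=\mathcal V_0\oplus\mathcal V_1\oplus\mathcal V_2$, where $\mathcal V_2$ is a copy of $\mathcal V_1$. Let $\Sigma$ be the reflection that fixes $\mathcal V_0$ and swaps the two copies. The map $\mathcal O(X):=\frac12(X-\Sigma X\Sigma)$ projects $\mathcal S_p(\mathcal H)$ onto the *odd* operators, which have the form

$$X=\begin{pmatrix}0&B&-B\\B^\dagger&D&iE\\-B^\dagger&-iE&-D\end{pmatrix},\qquad D=D^\dagger,\quad E=E^\dagger.$$

Split the odd operators into $\mathcal E_0:=\{E=0\}$ and $\mathcal E_1:=\{B=0,D=0\}$. Taking the upper left $2\times2$ corner identifies $\mathcal E_0$ with (B3).

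Set $N':=N\oplus e^{-1/t}I$ and $\hat N:=N\oplus0$, and let $P_2$ project onto $\mathcal V_2$. Since $L(n_i,e^{-1/t})=tn_i+O(t^2)$, Eq. (4) gives

$$J_{N'}(X)=J_{\hat N}(X)+t\big(\hat NXP_2+P_2X\hat N\big)+O(t^2\|X\|_p).$$

On $\mathcal E_0\oplus\mathcal E_1$, the map $\mathcal OJ_{\hat N}$ equals $\frac12\Theta\oplus0$. The compression to $\mathcal E_1$ of the coefficient of $t$ is

$$E\mapsto\tfrac12(N_{11}E+EN_{11}).$$

The block $N_{11}$ is strictly positive, so this map has the bounded inverse $E\mapsto2\int_0^\infty e^{-sN_{11}}Ee^{-sN_{11}}ds$. By Lemma 7(ii), $\mathcal OJ_{N'}\mathcal O$ is underdetermined on the odd operators for small $t>0$.

**Step 4: Completion to a measurement.** Let $P_\pm:=\frac12(I\pm\Sigma)$. For a new small parameter $t>0$, define a POVM on $\mathcal H$ by

$$M_\pm:=(I-tN')^{1/2}P_\pm(I-tN')^{1/2},\qquad M_0:=tN'.$$

We have $M_\pm=P_\pm+O(t)$. The nonzero spectrum of $M_\pm$ equals that of $P_\pm(I-tN')P_\pm$, and so lies in $[1-t\|N'\|,1]$. Consequently, the support projection $Q_\pm$ of $M_\pm$ and the powers $M_\pm^s$ all equal $P_\pm+O(t)$, uniformly for $0<s<1$. This gives

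$$J_{M_+}+J_{M_-}=\mathrm{id}-\mathcal O+O(t).$$

Let $\mathcal Q_\pm(X):=Q_\pm XQ_\pm$. Then $J_{M_\pm}=\mathcal Q_\pm J_{M_\pm}\mathcal Q_\pm$, while $\mathcal O\mathcal Q_\pm$ and $\mathcal Q_\pm\mathcal O$ are both $O(t)$. Hence $\mathcal OJ_{M_\pm}\mathcal O=O(t^2)$. Finally, $J_{M_0}=tJ_{N'}$. With respect to $\ker\mathcal O\oplus\operatorname{ran}\mathcal O$, we obtain

$$\Phi_M=\begin{pmatrix}\mathrm{id}+O(t)&O(t)\\O(t)&t\,\mathcal OJ_{N'}\mathcal O+O(t^2)\end{pmatrix}.$$

By Step 3 and Lemma 7(ii), this is underdetermined for small $t>0$.

To finish, append $r-3$ zero operators, and replace each $M_x$ by $(1-r\eta)M_x+\eta I$. For small $\eta>0$, this is a strictly positive POVM. Dominated convergence in (3) shows that its Hessian converges in norm to $\Phi_M$ as $\eta\downarrow0$. Lemma 7(i) completes the proof. ∎

## Appendix C: Proof of Theorem 1(c) and (d) and Corollary 3

### 1. Compression to finite dimensions

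**Lemma 10.** *Let $M,M'$ be strictly positive POVMs on an infinite-dimensional Hilbert space. Suppose that $\ln M'_x-\ln M_x=X\in\mathcal S_p$ for all $x$, where $1\le p<\infty$. For all large $d$, there is a $d$-dimensional subspace on which the compressions $m,m',Y$ of $M,M',X$ satisfy*

$$\|m-m'\|=\|M-M'\|,\qquad \max_x\|\ln m'_x-\ln m_x-Y\|=O\big((\ln d/d)^{1/p}\big).$$

*Proof.* Choose $\mu\in(0,1)$ with $M_x,M_x'\ge\mu I$. By Duhamel's formula,

$$D_x:=M'_x-M_x=\int_0^1(M'_x)^sXM_x^{1-s}\,ds\in\mathcal S_p.$$

Let $\tilde D_x$ retain only the $n$ eigenvalues of $D_x$ that are largest in modulus. Then $\|D_x-\tilde D_x\|\le n^{-1/p}\|D_x\|_p$, which is at most $\mu/2$ for large $n$. A Taylor polynomial $g$ of $\ln$ at 1, of degree $k=O(\ln n)$, approximates $\ln$ within $1/n$ on $[\mu/2,1+\mu/2]$.

Choose a $d$-dimensional subspace containing $M_x^j\operatorname{ran}\tilde D_x$ for all $x$ and $0\le j\le k$. This is possible if $rn(k+1)\le d$, so we may take $n$ of order $d/\ln d$. The subspace contains an extremal eigenvector of each $D_x$, which gives the first assertion.

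Extend operators on the subspace by zero. For $j\le k$, we have $m_x^j\tilde D_x=M_x^j\tilde D_x$, along with the adjoint identity. Expanding into words that contain $\tilde D_x$, we find

$$g(m_x+\tilde D_x)-g(m_x)=g(M_x+\tilde D_x)-g(M_x).$$

On their respective spaces, all four arguments of $g$ have spectrum in $[\mu/2,1+\mu/2]$. Replacing $g$ by $\ln$ therefore costs at most $4/n$.

The resolvent formula for $\ln$ shows that it is $\frac2\mu$-Lipschitz on operators bounded below by $\frac\mu2I$. Replacing $m_x+\tilde D_x$ by $m_x'$, and $M_x+\tilde D_x$ by $M_x'$, thus costs $O(n^{-1/p})$. Hence $\ln m_x'-\ln m_x=X+O(n^{-1/p})$. Compressing this identity gives the second assertion. ∎

### 2. Proof of Theorem 1(c)

Suppose that (6) has a nonzero solution $X\in\mathcal S_p$, and that the spectra of all the $\ln M_x$ lie in $[c-\beta_*,c+\beta_*]$. Apply Lemma 10 with $M'_x:=e^{\ln M_x+X}$, and set

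$$H_x:=\frac{cI-\ln m_x}{\beta},\qquad H'_x:=\frac{cI+Y-\ln m'_x}{\beta}. \tag{C1}$$

Compressions of POVMs are POVMs. Hence $M^\beta(H)=m$ and $M^\beta(H')=m'$, with normalizers $-cI$ and $-cI-Y$. The distance between these measurements is $\delta:=\|M-M'\|>0$.

Moreover, $\|H\|\le\beta_*/\beta$, and $\|H-H'\|=o(d^{-\gamma})$ for every $\gamma<1/p$. We conclude that

$$\gamma_r(\beta)\ge1/p\qquad\text{for all }\beta>\beta_*. \tag{C2}$$

For $r\ge3$, Theorem 2 supplies such a solution for every $p>2$. Together with (b), this proves (c).

### 3. Proof of Theorem 1(d)

Let $q\ge3$, and let $\Gamma$ be the free product of $q$ copies of $\mathbb Z_q$. On $\ell^2(\Gamma)$, let $P_{j,l}$, for $l\in\mathbb Z_q$, be the spectral projections of right translation by the generator of the $j$th factor. Here $P_{j,l}$ belongs to the eigenvalue $e^{2\pi il/q}$. Choose $a,b>0$ with $a/b=e^{2\beta_*}$ and $a+(q-1)b=1$. Then

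$$M_{j,l}:=\frac1q\big(aP_{j,l}+b(I-P_{j,l})\big)$$

is a POVM with $q^2$ outcomes. The spectra of the $\ln M_{j,l}$ lie in a common interval of length $2\beta_*$.

Each $M_{j,l}$ is block diagonal over the left cosets of the $j$th factor. On one coset, the operators $M_{j,l}$ are the conjugates of $M_{j,0}$ by the powers of a diagonal clock matrix. For diagonal $X$, summing $e^{\ln M_{j,l}+X}$ over $l$ therefore cancels all off-diagonal entries. Also, $M_{j,0}$ is invariant under permutations within the coset.

Let $|g|$ denote the number of letters in the reduced word for $g\in\Gamma$, each letter being a nonidentity element of a factor. An element of length $n\ge1$ lies in one coset with lengths $(n-1,n,\dots,n)$ and in $q-1$ cosets with lengths $(n,n+1,\dots,n+1)$. The identity lies in $q$ cosets of the second kind. It follows that the map $\Psi$ of Lemma 8 preserves the subspace $\mathcal E\subset\mathcal S_p$ of radial operators $\sum_gf_{|g|}|g\rangle\langle g|$. The norm on $\mathcal E$ is equivalent to the $\ell^p$ norm of the sequence $(q-1)^{2n/p}f_n$.

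By (4),

$$\Phi_M=h\,\mathrm{id}+\frac{1-h}{q}\sum_j\mathcal P_j,\qquad h:=2L(a,b)+(q-2)b,$$

where $\mathcal P_j(X):=\sum_lP_{j,l}XP_{j,l}$. On diagonal operators, $\mathcal P_j$ averages over cosets. Thus, for $n\ge1$,

$$\frac{q^2}{1-h}(\Phi_Mf)_n=f_{n-1}+c_qf_n+(q-1)^2f_{n+1},\qquad c_q:=2(q-1)+\frac{q^2h}{1-h}.$$

The entry $(\Phi_Mf)_0$ is a combination of $f_0$ and $f_1$ in which $f_1$ has a nonzero coefficient. So $f_0$ and $\Phi_Mf$ determine $f$ recursively.

The roots of $(q-1)^2z^2+c_qz+1$ are real and negative, with product $(q-1)^{-2}<1$. Both lie in $(-1,0)$ if the polynomial is positive at $-1$, that is, if

$$\frac h{1-h}<\Big(1-\frac2q\Big)^2. \tag{C3}$$

In that case, choose $p<\infty$ so large that $(q-1)^{2/p}|z|<1$ for both roots. The recursion for the rescaled sequence is then solved by convolution with a summable kernel, plus decaying initial terms. Hence $f\mapsto(f_0,\Phi_Mf)$ is an isomorphism from $\mathcal E$ onto $\mathbb R\oplus\mathcal E$, and $\Phi_M$ is underdetermined on $\mathcal E$. Lemma 8 and (C2) give $\gamma_{q^2}(\beta)>0$ for $\beta>\beta_*$.

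Finally, $h\le1/\beta_*+(q-2)e^{-2\beta_*}$. For $q=3$ and $\beta_*=11$, this gives $h<\frac1{10}$. For $q=8$ and $\beta_*=3$, it gives $h<0.35<\frac9{25}$. In both cases (C3) holds, which proves (d).

### 4. Proof of Corollary 3

Choose $2<p<1/\gamma$, and take $m,m',Y$ as in the proof of Theorem 1(c). Set $\sigma_x:=m_x/d$. These substates sum to $I/d$, satisfy the required lower bound, and have pretty good measurement $m$.

By Lemma 10, $G_x:=e^{\ln m_x+Y}=m'_x+o(d^{-\gamma})$. Thus $G:=\sum_xG_x=I+o(d^{-\gamma})$, and $\tau:=G/\operatorname{Tr}G$ satisfies $\|d\tau-I\|\le d^{-\gamma}$ for large $d$. The operator $A:=-Y+\ln(\operatorname{Tr}[G]/d)I$ solves $\sum_xe^{\ln\sigma_x-A}=\tau$. Therefore (2) equals

$$G^{-1/2}G_xG^{-1/2}=m_x'+o(1).$$

Its distance from $m$ tends to $\|M-M'\|>0$. ∎

## Appendix D: Proof of Theorem 4

### 1. The algorithm

The measurement is realized by applying the isometry $V:=\sum_x|x\rangle\otimes M_x^\beta(H)^{1/2}$ and reading the first register. Truncate (A2), with $\theta=\frac12$, to words of length at most $n$. This gives

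$$\tilde V:=\frac1{\sqrt r}\sum_x|x\rangle\otimes\sum_{|w|\le n}c^{(1/2)}_{x,w}\beta^{|w|}H_w,\qquad \|\tilde V-V\|\le\eta:=\sqrt2\,(\beta/\beta_0)^n.$$

Prepare a uniform superposition over $x$. Controlled on $x$, implement the inner sum as a linear combination of products of block-encodings [13, 14]. One query for each letter position, acting on fresh ancillas, serves all words at once. The coefficients have $\ell^1$ norm at most $\sqrt2$. After reducing the amplitude with an ancilla rotation, we therefore have a block-encoding of $\tilde V/2$ that uses $n$ queries.

One round of oblivious amplitude amplification uses a block-encoding of $B$, or its inverse, three times, and produces a block-encoding of $3B-4BB^\dagger B$ [13, 14]. Here that block is

$$\tfrac32\tilde V-\tfrac12\tilde V\tilde V^\dagger\tilde V=V+O(\eta).$$

Because $V$ is an isometry, the probability of leaving the encoded block is $O(\eta)$. Reading $x$ thus implements $M^\beta$ with error $O(\eta)$ using $3n$ queries. Taking $n=O(\ln(1/\varepsilon))$ proves (a).

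### 2. The lower bound

Choose $2<p<1/\gamma$, and take $H,H'$ from (C1) with $\beta\ge\beta_1:=3\beta_*$. For large $d$, both tuples have norm at most $\frac12$ and satisfy (5), with $\delta$ independent of $\beta$. Use the block-encodings

$$U_x:=\begin{pmatrix}H_x&\sqrt{I-H_x^2}\\\sqrt{I-H_x^2}&-H_x\end{pmatrix},$$

and define $U_x'$ in the same way. The power series of $\sqrt{1-z^2}$ shows that this function is $3^{-1/2}$-Lipschitz on operators of norm at most $\frac12$. Hence $\|U-U'\|\le2d^{-\gamma}$.

Replace the queries one at a time, as in the hybrid argument of [15]. The outcome probabilities of a $Q$-query algorithm then differ by at most $2Qd^{-\gamma}$ between $U$ and $U'$. By (5), there is an input state and an outcome for which the ideal probabilities differ by at least $\delta$. For $\varepsilon:=\delta/4$, this forces $Q\ge\delta d^\gamma/4$. ∎

## Appendix E: Proof of Theorem 5

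### 1. Hardness

**The tree.** Deciding the truth of $\exists z_1\forall z_2\cdots\forall z_m\,\varphi(z)$, with $m$ even, is PSPACE-complete [16]. The truth value is that of a complete binary tree of NAND gates of depth $m$, with leaf values $\varphi(z)$. Duplicate every child to obtain a complete 4-ary tree. An internal node of value 0 then has four children of value 1. An internal node of value 1 has at least two children of value 0.

Call a node *active* unless it is a leaf of value 0. Add an inactive node $o$ as the parent of the root, and write $\pi(v)$ for the parent of $v$. The basis vectors of the Hilbert space, called *sites*, are $v$ and $\bar v$ for each node $v$. We add unused sites so that $d=2^{O(m)}$ is a power of two.

Each active node $v$ has a *block*, the ordered triple of sites $(\bar v,v,\pi(v))$. Give the root color $0\in\mathbb Z_5$, and give the $i$th child of a node of color $j$ the color $j+i$, for $1\le i\le4$. Blocks of nodes with the same color are disjoint.

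**The Hamiltonians.** Fix the constants

$$\xi:=\tfrac1{100},\quad \alpha:=\tfrac14-\xi,\quad \nu:=\tfrac43+\alpha,\quad C:=\ln(1/\xi),\quad \kappa:=12C+8.$$

Let $\psi:=(1,3^{-1/2},\alpha^{1/2})$, so that $P:=|\psi\rangle\langle\psi|/\nu$ is a projection. For a large integer $\Lambda$ to be chosen below, set

$$K:=\Big(\frac\kappa\nu+\ln\frac\nu3\Big)P-\Lambda(I-P),\qquad \Omega:=\operatorname{diag}(1,e^{2\pi i/3},e^{4\pi i/3}).$$

We take $H_x:=-K_x/\beta$, where the $K_x$ are as follows.

- Outcome 1 has $K_1:=0$.
- Fifteen outcomes are labeled by $(j,l)\in\mathbb Z_5\times\mathbb Z_3$. The matrix $K_{j,l}$ equals $\Omega^lK\Omega^{-l}$ on each block of color $j$, and $-\Lambda$ on all other sites.
- Any remaining outcomes have $K_x:=-\Lambda I$.

**The normalizer.** For $A=\operatorname{diag}(a_s)$, the sum over $l$ cancels off-diagonal entries, so $\sum_xe^{K_x-A}$ is diagonal. Denote its entries by $F_s(a)$. For active $v$, set

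$$y_v:=\exp\!\Big(\frac{\kappa-a_{\bar v}-a_v/3-\alpha a_{\pi(v)}}{\nu}\Big), \tag{E1}$$

and for inactive $v$, set $y_v:=0$. Fix $a_{\max}$ such that $e^{-a_{\max}}+5e^{(\kappa-\alpha a_{\max})/\nu}<\frac12$.

First-order perturbation theory gives $e^{B-\Lambda(I-P)}\to e^{\operatorname{Tr}[PB]}P$ as $\Lambda\to\infty$, uniformly for Hermitian $3\times3$ matrices $B$ in a bounded set. In this limit, the block of $v$ contributes $y_v$, $y_v/3$, and $\alpha y_v$ to its three sites. Every site lies in at most five blocks. We can therefore fix $\Lambda$, independently of the formula, such that

$$\begin{aligned}\big|F_{\bar v}(a)-e^{-a_{\bar v}}-y_v\big|&\le\xi,\\ \Big|F_v(a)-e^{-a_v}-\frac{y_v}3-\alpha\sum_{c:\,\pi(c)=v}y_c\Big|&\le\xi\end{aligned} \tag{E2}$$

whenever all $a_s\in[0,a_{\max}]$. For unused sites, the corresponding bound is $|F_s(a)-e^{-a_s}|\le\xi$.

Minimize $\operatorname{Tr}A+\sum_x\operatorname{Tr}e^{K_x-A}$ over this box. Its partial derivatives are $1-F_s(a)$. If $a_s=0$, then $F_s>1$, since outcome 1 alone contributes 1. If $a_s=a_{\max}$, then $F_s<1$ by (E1) and (E2). The minimizer is therefore interior, and $F_s=1$ for all $s$. By uniqueness, it is the normalizer. From now on, $a$ denotes this minimizer.

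**Saturation of the constraints.** The first line of (E2) gives $y_v\le1+\xi$ for all $v$. The second then gives

$$e^{-a_v}+y_v/3\ge1-\xi-(1-4\xi)(1+\xi)\ge2\xi.$$

So either $a_v\le C$ or $y_v\ge\xi$. In the latter case, (E1) and $\nu<2$ imply $a_v\le3\kappa+6C$. Hence this last bound holds for all nodes. Applying it to $\pi(v)$, we find for active $v$ that

$$a_{\bar v}+\frac{a_v}3=\kappa-\alpha a_{\pi(v)}-\nu\ln y_v\ge\frac\kappa4-\frac{3C}2-2=\frac{3C}2.$$

Thus $e^{-a_{\bar v}}\le\xi$ or $e^{-a_v}\le\xi$. By (E2), every active node satisfies

$$y_v\ge1-2\xi\qquad\text{or}\qquad\frac{y_v}3+\alpha\sum_{c:\,\pi(c)=v}y_c\ge1-2\xi. \tag{E3}$$

**Evaluation of the formula.** We claim that $y_v\ge1-2\xi$ if $v$ has value 1, and $y_v\le21\xi$ if it has value 0. We argue by induction from the leaves. A leaf of value 0 has $y_v=0$. For an internal node of value 0, (E2) gives

$$y_v/3\le1+\xi-(1-4\xi)(1-2\xi)\le7\xi.$$

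A node of value 1 either is a leaf or has at least two children of value 0. In both cases,

$$\frac{y_v}3+\alpha\sum_{c:\,\pi(c)=v}y_c\le\frac{1+\xi}3+\frac{2(1+\xi)+42\xi}4<1-2\xi.$$

The first alternative in (E3) must then hold, which proves the claim.

Let $|0\rangle$ be the site $\bar v$ of the root $v$. Then $\langle0|M_1^\beta(H)|0\rangle=e^{-a_{\bar v}}$. By (E2), this is at most $3\xi=0.03$ if the formula is true, and at least $1-22\xi=0.78$ if it is false.

**The circuits.** Each $K_x$ has at most three nonzero entries in each row and column. Their positions are computable in polynomial time, and their values belong to a fixed finite set of efficiently computable numbers. For such a matrix $B$ with entries of modulus at most one, [14, Lemma 48] gives a block-encoding of $B/3$ with error $\eta$, of size polynomial in the input length and $\ln(1/\eta)$.

We can thus block-encode $-K_x/\beta$ whenever $\beta\ge\beta_2:=3\max\{\|K\|,\Lambda\}$. Take $\eta$ to be a sufficiently small constant divided by $d$. By (A3), the outcome probability changes by at most $0.1$. Since PSPACE is closed under complement, hardness follows.

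### 2. Membership

For $\beta<\beta_0$, run the algorithm of Appendix D with a small constant error. Since $r$ is fixed, it involves a constant number of words and runs in polynomial time.

For general $\beta$, we follow the strategy of [17] and give an algorithm of polylogarithmic depth in $d$. Take $\mu$ from Lemma 6, decreasing it so that $\ln\mu$ is rational. Let $f$ equal $\exp$ on $[\ln\mu,0]$, extended by its tangent lines outside this interval. Then $g(t):=t-f(t)$ is $(1-\mu)$-Lipschitz. A real function has the same Lipschitz constant on Hermitian matrices in the Hilbert–Schmidt norm. Consequently, the map

$$A\mapsto A+\frac1r\Big(\sum_xf(-\beta H_x-A)-I\Big)=-\frac1r\Big(I+\sum_x\big[\beta H_x+g(-\beta H_x-A)\big]\Big)$$

is a $(1-\mu)$-contraction in that norm. By Lemma 6, its fixed point is the normalizer, whose Hilbert–Schmidt norm is $O(\sqrt d)$.

Start from zero and perform $O(\ln d)$ iterations, each with a sufficiently small constant Hilbert–Schmidt error. This determines $A$, and hence $M_1^\beta(H)=f(-\beta H_1-A)$, to any desired constant accuracy.

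All iterates have norm $O(\sqrt d)$. We may therefore replace $f$ by a Bernstein polynomial of degree $\operatorname{poly}(d)$, and round the Hamiltonians and the iterates to $O(\ln d)$ bits per entry. Each iteration then consists of matrix powering and arithmetic, which have uniform Boolean circuits of size $\operatorname{poly}(d)$ and depth $\operatorname{polylog}(d)$. Such circuits can be evaluated in space $\operatorname{polylog}(d)$ [18]. Their inputs, the entries of the $H_x$, can be computed on demand in polynomial space by summing over paths through the circuits $U_x$. Hence $\mathrm{Softmin}(r,\beta)$ is in PSPACE. ∎
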